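# How many beams does bandwidth save? Sharp thresholds for imaging with randomized beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many beams a large planar array must form to image every range-limited far-field scene stably under broadband excitation. For a scene of extended depth, the answer is an explicit phase-space volume. Gaussian aperture codes succeed just above it, and every code fails just below it. For a scene at constant range, we find the exact threshold when the number of wavelengths is either small or large compared with the width of the array. The threshold first falls in inverse proportion to the number of wavelengths, and then saturates at a multiple of the array width. At saturation, bandwidth beyond the frequency ratio $e$ saves no further beams. We also determine how many elements a subsampled array needs in that regime. Random beams beat the best subarray by a factor of up to $e/(e-1)$. No sparsity is assumed.

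## 1 Introduction

The cost of an active imaging array depends heavily on how many signals must be digitized. This number can be lowered by recording $l$ linear combinations, or *beams*, of the $M$ element outputs. With a single broadband pulse, the same $l\times M$ code $\phi$ acts at all $K$ wavelengths. If $A$ maps the scene $f$ to the full array data, the receiver sees
$$\Phi Af,\qquad \Phi=I_K\otimes\phi .$$

Srinivasa, Davenport and Romberg [1] observed that the data of a range-limited scene are redundant across wavelengths, so that a few random beams can replace a full scan. They aim for $l\approx\operatorname{rank}(A)/K$. Their guarantees are noiseless rank statements for general matrices, and the hypotheses are checked numerically for the imaging operator. This leaves open how the number of beams depends on the aperture, field of view, bandwidth and depth, and whether random beams are the best choice.

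We answer these questions for stable recovery. The main observation is that the number of beams is set by the *peak* rate at which degrees of freedom reach the array, rather than by their total number. An echo from range $r$ and direction $\tau$ reaches the element at $x$ with delay $r+x\cdot\tau$. A code mixes elements, but it cannot move information to another delay or frequency. The most crowded delays and frequencies therefore give a lower bound for every code. We prove that Gaussian codes attain it.

As an example, take the geometry simulated in [1]: an $n\times n$ array at half-wavelength spacing, a $\pm45^\circ$ field of view, a one-octave band and a scene at constant range. There are $n^2/2$ resolution cells. For large $n$ and a finely sampled band, about $4.08\,n$ beams are necessary and sufficient, while the best subarray needs about $5.66\,n$ elements. These are asymptotic worst-case figures, and a particular image on a small array may need less.

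## 2 Related work

The model and the question come from [1]. Block diagonal sketches are analyzed in [2], and the restricted isometry property of repeated blocks in [3]. Those bounds depend on coherence parameters and hold up to constants and logarithms, so they do not locate a threshold.

Frequency diversity has long been used to fill sparse apertures [4]. Zhou and Dai [5] recently gave a coverage criterion, condition number bounds and sparse designs for wideband imaging with linear arrays. Their setting is element placement rather than general codes. Do, Lee, Heath and Lozano [6] count the RF chains that prevent beam squint when beamforming toward a given direction. We know of no earlier matching upper and lower bounds for coded broadband imaging.

Our lower bounds adapt Landau's dimension count [7]. Central sections of the spectrum, which enter our constant $V$, also govern sampling along parallel lines [8] and the Crowther criterion in tomography [9]. The upper bounds use the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel [10]. Before applying it we reweight the frequencies, an idea in the spirit of operator scaling [11]. The subarray construction uses Beurling's covering theorem in the form proved by Olevskii and Ulanovskii [12].

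## 3 Active array imaging

### 3.1 Propagation model

We use the far-field model of [1]. Element positions are measured in units of $\lambda_{\min}/2$ and round-trip range in units of $\lambda_{\min}$. Frequency is $\omega=\lambda_{\min}/\lambda$, and direction is $\tau=\frac12(\sin\theta_1,\sin\theta_2)$. Write $\mathrm e(t)=\exp(-2\pi it)$ and $\hat f(\zeta)=\int f(z)\,\mathrm e(z\cdot\zeta)\,dz$. The *spectrum* of $\hat f$ is the support of $f$.

Fix origin-symmetric compact convex bodies $\Omega\subset\mathbb R^2$ (the aperture shape) and $\Theta\subset(-\frac12,\frac12)^2$ (the field of view). The array is $\Lambda=\mathbb Z^2\cap N\Omega$, with $M=|\Lambda|$ elements. Let $\|\cdot\|_\Omega$ be the norm with unit ball $\Omega$, and put $b(\xi)=\|\xi\|_\Omega/N$.

Fix $a\in(0,1)$ and an arbitrarily small $\gamma\in(0,\frac12]$. The frequencies are
$$\omega_j=1-j\Delta\quad(0\le j<K),\qquad \Delta=\frac{1-a}{K-1},\qquad 2\le K\le N^{1/\gamma}.$$

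### 3.2 Array measurements

Reflectivities are complex-valued. We consider two classes of scenes. For each, $\mathcal W_\rho$ is the Fourier region seen by the full array, shrunk by a factor $\rho<1$.

A **thin scene** lies at a known constant range. It is a function $f\in L^2(\Theta)$, and
$$(Af)(j,x)=\sqrt\Delta\,\hat f(\omega_jx),\qquad \mathcal W_\rho=\{\xi: b(\xi)\le\rho\}.$$

A **slab scene** is a function $f\in L^2([-R/2,R/2]\times\Theta)$, and
$$(Af)(j,x)=\sqrt\Delta\,\hat f(\omega_j,\omega_jx),\qquad \mathcal W_\rho=\{(\omega,\xi):a/\rho\le\omega\le\rho,\ b(\xi)\le\rho\omega\}.$$
For slabs we assume $N^\gamma\le R\le N/\gamma$ and $R\Delta\le1-\gamma$. The last condition rules out range ambiguity in the full data.

Throughout, $N\to\infty$, and $K$ and $R$ may vary with $N$. Constants may depend on the fixed parameters, but not on $N,K,R$, the code or the scene. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(N^{-m})$ for every $m$. We write $o_\alpha(1)$ for a quantity that tends to zero with $\alpha$, uniformly for large $N$.

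## 4 Degrees of freedom and their delays

The number of resolution cells is $M_0=N^2|\Omega||\Theta|$. We now describe how they are distributed in delay.

For $x\ne0$, let $\sigma(x,\cdot)$ be the density of the image of Lebesgue measure on $\Theta$ under $\tau\mapsto x\cdot\tau$. It is even and concave on its support, so it peaks at zero. Put
$$\sigma(x)=\sigma(x,0)=\frac{\operatorname{length}(\Theta\cap x^\perp)}{|x|},\qquad V=\int_\Omega\sigma(x)\,dx .$$
The function $1/\sigma(x)$ is a norm. The superlevel sets of $\sigma(x,\cdot)$ are intervals, and an interval of length $s$ contains at most $s\Delta+1$ points of $t+\Delta^{-1}\mathbb Z$. Hence
$$\sum_{m\in\mathbb Z}\sigma(x,t+m/\Delta)\le\Delta|\Theta|+\sigma(x).\tag{1}$$

Let $p(s)=\int_\Omega\sigma(x,s)\,dx$. This function is even, unimodal and compactly supported, with $p(0)=V$. It is continuous by dominated convergence. The delay $x\cdot\tau$ on $N\Omega\times\Theta$ has density $Np(t/N)$. For $R\Delta\le1$, define the *load* at delay $t$ by
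$$D_{N,R}(t)=\big|\{(x,\tau)\in N\Omega\times\Theta:\ \operatorname{dist}(x\cdot\tau-t,\Delta^{-1}\mathbb Z)\le R/2\}\big| .$$
Equivalently,
$$D_{N,R}(t)=\int_{-R/2}^{R/2}\sum_m Np\Big(\frac{t+r+m/\Delta}N\Big)dr .$$
The sum has $O(1+N\Delta)$ nonzero terms. The mean of $D_{N,R}$ over a period is $R\Delta M_0$, and $D_{N,R}(0)\ge cRN$. Therefore
$$L:=\max_tD_{N,R}(t)\asymp R\,(N^2\Delta+N).\tag{2}$$
If $|N'-N|,|t'-t|\le2\alpha N$, $|R'-R|\le\alpha R$ and $R'\Delta\le1$, uniform continuity of $p$ gives
$$|D_{N',R'}(t')-D_{N,R}(t)|\le o_\alpha(1)L.\tag{3}$$

## 5 Coded aperture image reconstruction

A *Gaussian code* has independent real $\mathcal N(0,1/l)$ entries. We want the beams to determine the image at the resolution of the full array:
$$\|\hat f\|_{L^2(\mathcal W_\rho)}\le C\|\Phi Af\|+N^{-k}\|f\|\qquad\text{for every scene }f.\tag{S}$$
The opposite situation is a resolvable scene that the beams do not see:
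$$\|f\|=1,\qquad\|\hat f\|_{L^2(\mathcal W_\rho)}\ge1-N^{-k},\qquad\|\Phi Af\|\le N^{-k}\|\phi\|.\tag{F}$$

**Definition.** Let $L_*$ depend on $N$.

- $L_*$ beams *suffice* if, for all $\varepsilon>0$, $\rho<1$ and $k$, there is $C$ with the following property. For large $N$, a Gaussian code with $l=\lceil(1+\varepsilon)L_*\rceil$ satisfies (S) with probability at least $1-N^{-k}$.
- $L_*$ beams are *necessary* if, for every $\varepsilon>0$, there is $\rho<1$ with the following property. For every $k$ and large $N$, every $\phi\in\mathbb C^{l\times M}$ with $l\le(1-\varepsilon)L_*$ admits a scene satisfying (F).

When both hold, the noise amplification jumps at $L_*$ from superpolynomial to bounded.

## 6 Signal recovery from aperture coded measurements

### 6.1 Repeated block diagonal sketches: general case

Let $E\subset\mathbb C^K\otimes\mathbb C^\Lambda$ be a subspace with orthogonal projector $P$. Define
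$$\mu(E)=\max_{\|h\|=1}\sum_{x\in\Lambda}\|P(h\otimes e_x)\|^2,\qquad \nu(E)=\max_{\|c\|=1}\sum_{j}\|P(e_j\otimes c)\|^2 .$$
Each element $x$ contributes at most $1$ to $\mu$. The sum defining $\nu$ may be taken over any orthonormal basis of $\mathbb C^K$.

**Theorem 1.** *Suppose $l\le N^3$, $\mu(E)\le(1-\varepsilon)l$ and $\nu(E)\le CN^{-\gamma}l$. Except with negligible probability, a Gaussian code satisfies $\|\Phi y\|\ge\frac\varepsilon3\|y\|$ for all $y\in E$.*

*Proof.* We use the following case of [10, Theorem 2.1]. Let $Y=Y_0+\sum_{i\ge1}g_iY_i$, where the $Y_i$ are self-adjoint $d\times d$ matrices, the $g_i$ are independent standard Gaussians, and $\|\sum_{i\ge1}Y_i^2\|\le1$. Let $v^2$ be the norm of the Gram matrix $(\operatorname{Tr}Y_iY_{i'})_{i,i'\ge1}$. Form $Y_{\rm free}$ by replacing the $g_i$ with a free semicircular family. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ lies within $C(v^{1/2}\log^{3/4}d+vt)$ of the spectrum of $Y_{\rm free}$.

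Let $S$ be an isometry onto $E$, and let $S_x=(I\otimes e_x^*)S$. Then
$$X=\Phi S=\sum_{i,x}g_{ix}X_{ix},\qquad X_{ix}=l^{-1/2}S_x\otimes e_i .$$
We have $\sum X_{ix}^*X_{ix}=I$ and $\|\sum X_{ix}X_{ix}^*\|=\mu/l$. The Hilbert–Schmidt Gram matrix of the $X_{ix}$ has norm $\nu/l$.

Realize the semicircular family on Fock space as $\ell_{ix}+\ell_{ix}^*$, where the $\ell_{ix}$ are isometries with orthogonal ranges. Then $\sum X_{ix}\otimes\ell_{ix}$ is an isometry, and $\sum X_{ix}\otimes\ell_{ix}^*$ has norm $\sqrt{\mu/l}$. So $X_{\rm free}$ is bounded below by $1-\sqrt{1-\varepsilon}\ge\varepsilon/2$.

Take $Y=\begin{pmatrix}I&X^*\\X&0\end{pmatrix}$, for which $v^2\le2\nu/l$. For $\lambda\ne0$, $Y-\lambda$ is invertible exactly when $X^*X-\lambda(\lambda-1)$ is, and the same holds in the free model. Put $\lambda(s)=\frac12(1+\sqrt{1+4s^2})$. Then $Y_{\rm free}$ has no spectrum in $(0,\lambda(\varepsilon/2))$, while each eigenvalue $s^2$ of $X^*X$ gives an eigenvalue $\lambda(s)\ge1$ of $Y$. Taking $t=\log N$ gives $s\ge\varepsilon/2-o(1)$. ∎

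Frequency weights commute with $\Phi$, so we are free to choose them to make $\mu$ small.

**Corollary 2.** *Fix $\varepsilon,\rho,k$, and let $L_*\le CN^2$. Let $(Bf)(j,x)=d_j(Af)(j,x)$ with $0\le d_j\le C$. Let $E$ be spanned by the left singular vectors of $B$ with singular value at least $N^{-k-2}$. Suppose that*
$$\|\hat f\|_{L^2(\mathcal W_\rho)}\le C\|Bf\|+\mathrm{neg}\,\|f\|,\qquad\mu(E)\le(1+\tfrac{2\varepsilon}3)L_*,\qquad\nu(E)\le CN^{-\gamma}L_* .$$
*Then a Gaussian code with $l=\lceil(1+\varepsilon)L_*\rceil$ satisfies (S), except with negligible probability.*

*Proof.* Except with negligible probability, the conclusion of Theorem 1 holds and $\|\phi\|\le\|\phi\|_F\le CN$. Since $\|Bf-PBf\|\le N^{-k-2}\|f\|$, we get $\|Bf\|\le C\|\Phi Bf\|+CN^{-k-1}\|f\|$. Finally, $\|\Phi Bf\|\le C\|\Phi Af\|$. ∎

### 6.2 The imaging operator

The next two theorems are the main results. They are proved in Appendices B–D.

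**Theorem 3 (slab scenes).** *The peak load $L=\max_tD_{N,R}(t)$ is the number of beams that is both necessary and sufficient.*

The formula simplifies at both ends of the range of $K$.

- If $K=o(N)$, then $L\sim R\Delta M_0$. The scene has about $RM_0(1-a^3)/3$ degrees of freedom, and dividing this by $K$ underestimates $L$ by the factor $3/(1+a+a^2)$.
- If $K/N\to\infty$, then $L=|\{(x,\tau)\in N\Omega\times\Theta:|x\cdot\tau|\le R/2\}|$, which does not depend on the band. For $R=o(N)$, this is asymptotic to $VNR$. The saving disappears exactly when $R$ reaches the delay spread $2\max x\cdot\tau$.

For thin scenes, put
$$L_1=M_0\max\Big\{\frac1K,\ 1-\omega_1^2\Big\},\qquad L_2=VN\max\Big\{1,\ \frac1{\ln(1/a)}\Big\}.$$

**Theorem 4 (thin scenes).** *For every $K$, $\max\{L_1,L_2\}$ beams are necessary, and*
$$L^+=\min\Big\{L_1+\frac{VN}{1-a},\ L_2+\frac{L_1}a\Big\}$$
*beams suffice. In particular, the exact threshold is $L_1$ if $K/N\to0$, and $L_2$ if $K/N\to\infty$. In all cases the two bounds differ by a factor of at most $1+e/(e-1)<2.6$.*

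So for $K=o(N)$, the $K$-fold saving proposed in [1] is achieved stably exactly when $K(1-\omega_1^2)\le1+o(1)$. For large $K$, this means a band of at most one octave. Once $K\gg N$, additional wavelengths save nothing, and neither does lowering $a$ below $1/e$. Both limits on useful bandwidth arise because only the highest frequencies see the finest details of the scene.

## 7 Extensions

### 7.1 Subsampled arrays

A subarray of $l$ elements corresponds to the code $\sqrt{M/l}$ times a selection matrix. The number of elements required is raised as an open question in [1, §7.1].

**Theorem 5 (subarrays).** *For thin scenes and every $K$, $VN/(1-a)$ elements are necessary, in the sense of Section 5 restricted to subarrays. Suppose that $K/N\to\infty$. Then for every $\varepsilon>0$ there are subarrays with at most $(1+\varepsilon)VN/(1-a)$ elements that, for every $\rho<1$ and $k$, satisfy (S) for large $N$.*

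The proof is in Appendices D and E. When $K/N\to\infty$, Gaussian beams therefore improve on the best subarray by the factor
$$\frac{\min\{1,\ln(1/a)\}}{1-a}>1 .$$
This factor is largest at $a=1/e$, where it equals $e/(e-1)$.

### 7.2 Noisy measurements

Suppose that (S) holds and that we observe $z=\Phi Af+n$. Let $f^\sharp$ minimize $\|z-\Phi Ah\|^2+N^{-2k}\|h\|^2$ over scenes $h$. Comparison with $h=f$ bounds both $\|z-\Phi Af^\sharp\|$ and $N^{-k}\|f^\sharp\|$ by $\|n\|+N^{-k}\|f\|$. Applying (S) to $f^\sharp-f$ gives
$$\|\widehat{f^\sharp}-\hat f\|_{L^2(\mathcal W_\rho)}\le(2C+2)\big(\|n\|+N^{-k}\|f\|\big).$$
Ordinary Tikhonov regularization thus attains all the thresholds above.

## 8 Conclusion

The number of beams needed for broadband imaging is set by the peak load in delay and frequency. In each regime where we found the threshold, Gaussian codes are optimal to leading order among all frequency-independent codes. Two regimes remain unresolved. For thin scenes with $K\asymp N$, the threshold is located only within a factor of $2.6$. Slabs of depth $0<R\le N^{o(1)}$ are not covered by the exact formula.

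## Appendix A. Localization lemmas

**Lemma A.1.** *Let $w$ be smooth and supported in a ball of radius $CN$. Suppose $|\partial^\beta w|\le C_\beta\prod_i s_i^{\beta_i}$ for every multi-index $\beta$, where $1/N\le s_i\le N$. Then there is $\tilde w$ with $\|\tilde w-w\|_\infty$ negligible and with spectrum in the box $|z_i|\le N^{\gamma/4}s_i$.*

*Proof.* Integration by parts bounds the inverse transform of $w$ by $C_mN^C(1+\max_i|z_i|/s_i)^{-m}$ for every $m$. Its integral outside the box is therefore negligible. Discard that part. ∎

We use two forms of the sampling theorem:
$$\omega^2\sum_{x\in\mathbb Z^2}|G(\omega x)|^2=\|G\|_{L^2(\mathbb R^2)}^2,\qquad \Delta\sum_{j\in\mathbb Z}|G(1-j\Delta)|^2=\|G\|_{L^2(\mathbb R)}^2 .\tag{4}$$
The first holds for $0<\omega\le1$ and spectrum in $[-\frac12,\frac12]^2$. The second holds for spectrum in an interval of length $1/\Delta$. When they apply to $\hat f$, replacing $\tilde w\hat f$ by $w\hat f$ in such a sum changes it by at most $\mathrm{neg}\,\|f\|^2$.

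**Lemma A.2.** *Let $I\subset[a,1]$ and $J$ be intervals with $|J|\le CN$. There is a subspace of $\mathbb C^K$, of dimension at most $|I||J|+o(N)$, that lies within negligible distance of every vector $(\mathbf 1_I(\omega_j)\,\mathrm e(\omega_jt))_j$ with $t\in J$.*

*Proof.* Enlarge $I$ by $N^{-1/4}$ at each end. Multiply $\mathrm e(\omega t)$ by a smooth cutoff that equals $1$ on $I$, is supported in the larger interval, and has $m$th derivative $O(N^{m/4})$. Expand the product in a Fourier series on the larger interval. The coefficients of the harmonics $\mathrm e(\omega t')$ with $|t'-t|>N^{1/2}$ have negligible absolute sum. At most $(|I|+2N^{-1/4})(|J|+2N^{1/2})+1$ harmonics have $t'$ within $N^{1/2}$ of $J$. ∎

Phase space has coordinates $(\tau,\xi)$ for thin scenes and $(r,\tau,\omega,\xi)$ for slabs.

**Lemma A.3.** *Fix $\alpha\in(0,1)$, and let $\mathcal R$ be a bounded measurable subset of phase space. There are at least $(1+\alpha)^{-3}|\mathcal R|$ orthonormal functions, called packets, each with a center $(r_*,\tau_*,\omega_*,\xi_*)\in\mathcal R$, such that:*

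- *the packet is supported where $|r-r_*|=o(R)$ and $|\tau-\tau_*|=o(1)$;*
- *its transform is negligible, in $L^2$ and $L^\infty$, outside $|\omega-\omega_*|\le N^{-\gamma/3}$, $|\xi-\xi_*|\le N^{2/3}$.*

*For thin scenes, omit $r$ and $\omega$.*

*Proof.* Choose a smooth real $\psi$ supported in $[0,1+\alpha]$ with $\sum_m\psi(s-m)^2=1$. The functions $\psi(s-(1+\alpha)m)e^{2\pi iqs}$, for $m,q\in\mathbb Z$, are orthonormal. Take tensor products, dilated to scale $RN^{-\gamma/3}$ in $r$ and $N^{-1/2}$ in $\tau$. Their centers form a lattice of density at least $(1+\alpha)^{-3}$. By averaging, some translate of this lattice has enough points in $\mathcal R$. Translate and modulate the system accordingly. The localization follows from the rapid decay of $\hat\psi$. ∎

In Appendices B and C we verify the hypotheses of Corollary 2. Every unit vector $y\in E$ equals $Bf$ for some $f$ with $\|f\|\le N^{k+2}$, so errors of size $\mathrm{neg}\,\|f\|$ remain negligible. Also, $\|Pv\|$ is the maximum of $|\langle y,v\rangle|$ over such $y$.

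## Appendix B. Sufficiency in Theorem 3

**Weights.** Choose $u\in C_c^\infty(a,1)$ with $0\le u\le1$ and $u=1$ on $[a/\rho,\rho]$. Set $d_j=u(\omega_j)$, and put
$$\delta_*=N^{\gamma/2}(\Delta+1/N),\qquad\delta_0=2N^{-\gamma/2}.$$
Then $\delta_*\le\delta_0$, since $\Delta\le1/R$. For $\delta_*\le\delta\le\delta_0$, mollification gives a cutoff $0\le\chi_\delta\le1$ that is supported in $\Omega$, equals $1$ on $(1-\delta)\Omega$, and has $m$th derivatives $O(\delta^{-m})$. Let
$$w_\delta(\omega,\xi)=\omega^{-1}u(\omega)\,\chi_\delta(\xi/(N\omega)).$$

Lemma A.1 applies with scale $1/\delta$ in $\omega$ and $1/(\delta N)$ in $\xi$. So $G_\delta=\tilde w_\delta\hat f$ has spectrum in $[-R_\delta/2,R_\delta/2]\times\Theta'$, where
$$R_\delta=R+2N^{\gamma/4}/\delta\le1/\Delta,\qquad\Theta'=(1+CN^{-\gamma/4})\Theta .$$
The two identities in (4) give
$$\|G_\delta\|^2=\Delta\sum_j\omega_j^2\sum_{x\in\Lambda}|(w_\delta\hat f)(\omega_j,\omega_jx)|^2+\mathrm{neg}\,\|f\|^2\le\|Bf\|^2+\mathrm{neg}\,\|f\|^2 .\tag{5}$$
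Since $w_{\delta_0}\ge1$ on $\mathcal W_\rho$, the first hypothesis of Corollary 2 holds.

**Bound on $\mu$.** Let $y=Bf\in E$ and $h\in\mathbb C^K$ be unit vectors. Put
$$H(t)=\sqrt\Delta\sum_j\bar h_j\,\omega_j\,\mathrm e(\omega_jt).$$
Then $|H|$ has period $1/\Delta$, and $\int_0^{1/\Delta}|H|^2\le1$.

If $b(x)\le1-\delta$, then $y(j,x)=\sqrt\Delta\,\omega_jG_\delta(\omega_j,\omega_jx)+\mathrm{neg}$. Up to a negligible error, $\langle y,h\otimes e_x\rangle$ is thus the integral of the inverse transform of $G_\delta$ against $H(r+x\cdot\tau)$. By Cauchy–Schwarz and (5),
$$\|P(h\otimes e_x)\|^2\le\int_0^{1/\Delta}|H(t)|^2\,\big|\{\tau\in\Theta':\operatorname{dist}(x\cdot\tau-t,\Delta^{-1}\mathbb Z)\le R_\delta/2\}\big|\,dt+\mathrm{neg}.\tag{6}$$
We sum over three groups of elements.

*Interior elements, $b(x)\le1-\delta_0$.* Use (6) with $\delta=\delta_0$, for which $R_{\delta_0}=R+o(R)$. Moving $x$ within the unit square centered at it keeps it in $N\Omega$ and changes $x\cdot\tau$ by at most $\frac12$. Dilating $\Theta$ has the same effect on the load as dilating $N$. So the areas in (6) sum to at most $D_{N',R_{\delta_0}+1}(t)$, with $N'=(1+o(1))N$. By (3), these elements contribute at most $(1+o(1))L$.

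*Layers $1-2\delta<b(x)\le1-\delta$, with $\delta=2^i\delta_*\le\delta_0$.* A layer has $O(\delta N^2)$ elements. By (1), each area in (6) is $O(R_\delta(\Delta+1/N))$. By (2), the layers together contribute at most
$$C(\delta_0R+N^{\gamma/4}\log N)(N^2\Delta+N)=o(L).$$

*Edge elements, $b(x)>1-\delta_*$.* There are only $O(\delta_*N^2)=o(L)$ of them.

Hence $\mu\le(1+o(1))L$.

**Bound on $\nu$.** All delays $r+x\cdot\tau$ are $O(N)$. By Lemma A.2, the columns $y(\cdot,x)$ of all unit vectors $y\in E$ lie negligibly close to one subspace of dimension $O(N)$. Computing $\nu$ in a basis adapted to that subspace gives $\nu\le CN\le CN^{-\gamma}L$. ∎

## Appendix C. Sufficiency in Theorem 4

Set $\omega_K=0$. The shell $\omega_{j+1}<b(\xi)\le\omega_j$ is seen only by the frequencies $\omega_0,\dots,\omega_j$. We choose weights that share each shell among these frequencies without overloading any of them.

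**Lemma C.1.** *Fix $\varepsilon'\in(0,1)$. Let $n_j,c_j>0$, for $0\le j<K$, satisfy*
$$c_{j-1}\le c_j\le(1+\Delta/a)c_{j-1},\qquad n_j\le(1-\varepsilon')c_j\ \ (j\le K-2),\qquad\sum_jn_j\le(1-\varepsilon')\sum_jc_j .$$
*For every fixed integer $\kappa\ge(1+1/a)/\varepsilon'$, there are $U_j>0$ whose partial sums $W_j=U_0+\dots+U_j$ satisfy $W_{K-1}=1$ and*
$$U_j\sum_{i\ge j}\frac{n_i}{W_i}\le c_j,\qquad U_j\le\frac{\kappa W_j}{j+1},\qquad W_j\asymp\Big(\frac{j+1}K\Big)^\kappa .$$

*Proof.* Start from $W_{K-1}=1$ and $Z_{K-1}=n_{K-1}$. Going downward in $j$, define
$$q_j=\min\Big\{\frac{c_j}{Z_j},\frac\kappa{\kappa+j}\Big\},\qquad W_{j-1}=(1-q_j)W_j,\qquad Z_{j-1}=n_{j-1}+(1-q_j)Z_j .$$
Put $U_j=q_jW_j$. By induction, $Z_j=W_j\sum_{i\ge j}n_i/W_i$. The first two inequalities follow.

Call $j$ *slack* if $q_j=\kappa/(\kappa+j)$. If $j\ge1$ is slack, then $Z_j\le c_j(\kappa+j)/\kappa$. Since $j\Delta\le1$,
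$$Z_{j-1}\le n_{j-1}+\frac{jc_j}\kappa\le c_{j-1}\Big(1-\varepsilon'+\frac{j+1/a}\kappa\Big)\le c_{j-1}\frac{\kappa+j-1}\kappa .$$
So $j-1$ is slack too.

If $j$ is not slack, then no larger index is, and so $q_iZ_i=c_i$ for all $i\ge j$. Since the $c_i$ are nondecreasing,
$$0<Z_j-c_j=\sum_{i\ge j}(n_i-c_i)\le\Big(\frac jK-\varepsilon'\Big)\sum_ic_i .$$
Hence every $j\le\varepsilon'K$ is slack. In particular $q_0=1$, so the $W_j$ are indeed the partial sums of the $U_j$. Finally,
$$\prod_{j<i<K}\frac i{\kappa+i}\le W_j\le\prod_{j<i\le\varepsilon'K}\frac i{\kappa+i},$$
and both products are comparable to $((j+1)/K)^\kappa$. ∎

**Weights.** Put
$$n_j'=M_0(\omega_j^2-\omega_{j+1}^2),\qquad n_j''=\frac{VN}\Delta(\omega_j-\omega_{j+1}).$$
If $L^+=L_1+VN/(1-a)$, take $\theta_j=1$ and $n_j=n_j'+n_j''$. Otherwise take $\theta_j=\omega_j$ and $n_j=n_j'/a+n_j''$. In both cases,
$$n_i'+\omega_jn_i''\le\theta_jn_i\qquad\text{for all }i,j.\tag{7}$$

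For $j\le K-2$ we have $n_j'\le L_1$ and $n_j''=VN$. Moreover,
$$\sum_jn_j'=M_0\le KL_1,\qquad\sum_jn_j''=\frac{VN}\Delta\le\frac{KVN}{1-a},\qquad\sum_j\frac1{\omega_j}\ge\max\Big\{K,\frac{\ln(1/a)}\Delta\Big\}.$$
So Lemma C.1 applies with $c_j=(1+\varepsilon/2)L^+/\theta_j$ and $1-\varepsilon'=(1+\varepsilon/2)^{-1}$. Take also $\kappa>16(k+3)$. Set $d_j=\omega_j\sqrt{U_j/\Delta}$, which is bounded because $U_j\le C/K$.

Let $W(b)=\sum_{j:\omega_j\ge b}U_j$. This function is nonincreasing and equals $W_j$ on $(\omega_{j+1},\omega_j]$. It satisfies $W(b)\ge c(1-b)^\kappa$ on $[0,1]$.

**Weighted estimates.** Let $\delta=N^{-1/2}$. For a nonincreasing $F:[0,\infty)\to[0,1]$ that vanishes beyond $1$, convolve $F(b(\cdot)+\delta)$ with a smooth probability density scaled to $\delta N\Omega$. This gives a function $w$ with
$$F(b(\xi)+2\delta)\le w(\xi)\le F(b(\xi)),$$
to which Lemma A.1 applies with $s_i=N^{-1/2}$.

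Use this with $F=\mathbf 1_{[0,\omega_j]}$, apply (4), multiply by $U_j$, and sum over $j$. The result is
$$\int W(b(\xi)+2\delta)\,|\hat f(\xi)|^2d\xi\le\|Bf\|^2+\mathrm{neg}\,\|f\|^2 .\tag{8}$$
This proves the first hypothesis of Corollary 2.

Now take $F=\sqrt{W(\cdot+2\delta)}$, and let $y=Bf\in E$ be a unit vector. By (8), $G=\tilde w\hat f$ has norm at most $1+\mathrm{neg}$. Its spectrum lies in $\Theta'=(1+o(1))\Theta$, and $w^2\ge W(b+4\delta)$. For $x\ne0$, put $\Sigma(x)=|\Theta|+\sigma(x)/\Delta$. For a unit vector $h$, Cauchy–Schwarz, periodicity and (1) give
$$\Big|\sum_j\bar h_jG(\omega_jx)\Big|^2\le\|G\|^2\int_{\Theta'}\Big|\sum_j\bar h_j\,\mathrm e(\omega_jx\cdot\tau)\Big|^2d\tau\le(1+o(1))\Sigma(x).$$
By duality, $\sum_j|G(\omega_jx)|^2\le(1+o(1))\Sigma(x)$. Since $y(j,x)=\omega_j\sqrt{U_j}\,\hat f(\omega_jx)$, a second use of Cauchy–Schwarz gives
$$\|P(h\otimes e_x)\|^2\le(1+o(1))\,\Sigma(x)\sum_{j:h_j\ne0}\frac{|h_j|^2\omega_j^2U_j}{W(\omega_jb(x)+4\delta)},\tag{9}$$
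whenever the denominators are positive.

**Interior elements.** These are the $x$ with $|x|\ge N^{1/4}$ and $b(x)\le1-6\delta/a$. For $x'$ in the unit square centered at such an $x$,
$$\Sigma(x)\le(1+o(1))\Sigma(x'),\qquad\omega_jb(x)+4\delta\le\omega_jb(x')+5\delta\le\omega_j .$$
Compare the sum over these elements with an integral, and substitute $\xi=\omega_jx'$. The set $bN\Omega$ has area $M_0b^2/|\Theta|$, and the integral of $\sigma$ over it is $VNb$. Hence
$$\sum_x\frac{\omega_j^2\,\Sigma(x)}{W(\omega_jb(x)+4\delta)}\le(1+o(1))\int_0^{\omega_j-5\delta}\frac{2M_0b+\omega_jVN/\Delta}{W(b+5\delta)}\,db .$$
The numerator increases with $b$, so the integral is at most
$$\int_0^{\omega_j}\frac{2M_0b+\omega_jVN/\Delta}{W(b)}\,db=\sum_{i\ge j}\frac{n_i'+\omega_jn_i''}{W_i}\le\frac{\theta_jc_j}{U_j}.$$
The last step uses (7) and Lemma C.1. By (9), the interior elements contribute at most $(1+\varepsilon/2+o(1))L^+$ to $\mu$.

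**Remaining elements, and $\nu$.** Note that $L^+\asymp N^2/K+N$. There are $O(N^{1/2})$ elements with $|x|<N^{1/4}$, and they contribute $o(L^+)$. There are $O(N^{3/2})$ edge elements, those with $b(x)>1-6\delta/a$.

If $K\le N^{1/4}$, the number of edge elements is $o(L^+)$, and $\nu\le K\le N^{1/4}$.

If $K>N^{1/4}$, put $j_0=KN^{-1/8}$. By (4) and the choice of $\kappa$, every unit $y=Bf\in E$ satisfies
$$\sum_{j<j_0}\sum_x|y(j,x)|^2\le CN^{-\kappa/8}\|f\|^2\le N^{-2}.\tag{10}$$
For $j\ge j_0$ we have $\omega_j+4\delta\le\omega_{\lfloor j/2\rfloor}$. Lemma C.1 then gives
$$\frac{U_j}{W(\omega_j+4\delta)}\le\frac Cj\le\frac{CN^{1/8}}K .\tag{11}$$
Split $h$ at $j_0$. Use (10) on the first part, and (9) and (11) on the second. Edge elements have $\Sigma(x)\le C(1+K/N)$, so together they contribute at most
$$CN^{3/2}\big(N^{-2}+N^{1/8}(1/K+1/N)\big)=o(L^+).$$
For $j\ge j_0$, applying (4) to $G$ and using (11) gives $\sum_x|y(j,x)|^2\le CN^{1/8}/K$. For $j<j_0$, (4) gives $\sum_x|y(j,x)|^2\le U_jN^{2k+4}$, and these bounds sum to at most $N^{-2}$, as in (10). Hence $\nu\le CN^{1/8}$.

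In both cases $\mu\le(1+2\varepsilon/3)L^+$ and $\nu\le CN^{-\gamma}L^+$, so Corollary 2 applies. The bound on the ratio in Theorem 4 follows from $VN/(1-a)\le\frac e{e-1}L_2$. ∎

## Appendix D. Necessity in Theorems 3–5

Take the packets of Lemma A.3 for a region $\mathcal R$, with $\alpha$ small. In each case below, the packets are scenes, and their transforms are negligible outside $\mathcal W_\rho$ for $\rho=1-\alpha/2$.

Suppose that every column $(Af)(\cdot,x)$ of every packet lies negligibly close to one subspace $\mathcal U\subset\mathbb C^K$, and that
$$l\dim\mathcal U<(1+\alpha)^{-3}|\mathcal R| .\tag{12}$$
Then some unit combination $f$ of the packets solves $(P_{\mathcal U}\otimes\phi)Af=0$. There are only polynomially many packets and elements, so this $f$ satisfies (F). It remains to choose $\mathcal R$ so that $|\mathcal R|/\dim\mathcal U$ is large.

**Slabs.** Let $t_0$ maximize $D_{N,R}$. Put $T=\min\{2\alpha N,1/\Delta\}$ and $\mathcal T=t_0+[-T/2,T/2]+\Delta^{-1}\mathbb Z$. Writing $\xi=\omega x$, define $\mathcal R$ by
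$$|r|\le(1-\alpha)R/2,\quad\tau\in(1-\alpha)\Theta,\quad1-2\alpha\le\omega\le1-\alpha,\quad b(x)\le1-\alpha,\quad r+x\cdot\tau\in\mathcal T .$$
By (3),
$$|\mathcal R|=\int_{1-2\alpha}^{1-\alpha}\omega^2d\omega\int_{t_0-T/2}^{t_0+T/2}D_{(1-\alpha)^2N,\,(1-\alpha)R}(t)\,dt\ge(1-o_\alpha(1))\,\alpha TL .$$

All packet data are negligible outside a frequency interval $I$ of length $\alpha+o(1)$. If $T=1/\Delta$, let $\mathcal U$ consist of all vectors supported on $I$.

Otherwise, observe that the column at $x\in\Lambda$ is negligible unless $x=\xi_*/\omega_*+o(N)$. In that case $r+x\cdot\tau$ is within $o(N)$ of $\mathcal T$ on the support of the packet. Shifting a delay by $1/\Delta$ only multiplies the vector $(\mathrm e(\omega_jt))_j$ by a scalar. So Lemma A.2 supplies $\mathcal U$, with $|J|=T+o(N)$.

In both cases $\dim\mathcal U\le(1+o(1))\alpha T$. Thus (12) holds for $l\le(1-\varepsilon)L$ and small $\alpha$. This completes the proof of Theorem 3.

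**Thin scenes: $L_1$.** The choice $\mathcal R=(1-\alpha)\Theta\times(1-\alpha)N\Omega$ and $\mathcal U=\mathbb C^K$ shows that $M_0/K$ beams are necessary.

Next fix a small $\beta<1-a$, and put $j=\max\{1,\lfloor\beta/\Delta\rfloor\}$. Then
$$1-\omega_j^2\ge\beta/2,\qquad\frac{1-\omega_j^2}j=\Delta(2-j\Delta)\ge(1-\beta)(1-\omega_1^2).$$
Let $\mathcal R=(1-\alpha)\Theta\times\{\omega_j+\alpha\le b(\xi)\le1-\alpha\}$, which has volume $M_0(1-\omega_j^2-O(\alpha))$. The packet data are negligible except at the $j$ highest frequencies, so we may take $\dim\mathcal U=j$. Choosing $\beta$ and then $\alpha$ small shows that $M_0(1-\omega_1^2)$ beams are necessary.

**Thin scenes: $L_2$.** Define
$$\mathcal R(b_0,b_1)=\{(\tau,\xi):\tau\in(1-\alpha)\Theta,\ b_0\le b(\xi)\le b_1,\ |\xi\cdot\tau|\le\alpha N\}.$$
Continuity of $p$ at zero gives
$$|\mathcal R(b_0,b_1)|=2\alpha N^2\big(V(b_1-b_0)+o_\alpha(1)\big).\tag{13}$$
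The $(j,x)$ entry of a packet's data is negligible unless $\omega_jx=\xi_*+o(N)$. In that case
$$|x\cdot\tau|\le\alpha N/\omega_j+o(N)\quad\text{on the support of the packet.}\tag{14}$$

Fix $b_0\in[0,1)$ and take $b_1=1-\alpha$. Only frequencies in $[\max\{a,b_0-\alpha\},1]$ matter. Cut this range into $O(1/\alpha)$ intervals $I$ of length at most $\alpha$. On each $I$, a column is either negligible or has all its delays bounded by $\alpha N/\min I+o(N)$. Summing the subspaces from Lemma A.2 gives
$$\dim\mathcal U\le2\alpha N\Big(\ln\frac1{\max\{a,b_0\}}+O(\alpha)\Big).$$
So $VN(1-b_0)/\ln(1/\max\{a,b_0\})$ beams are necessary. The choice $b_0=0$ gives $VN/\ln(1/a)$, and $b_0\to1$ gives $VN$. This completes the proof of Theorem 4.

**Subarrays.** For a subarray $\Lambda_0$, the subspace may depend on the element. The left side of (12) is then replaced by $\sum_{x\in\Lambda_0}\dim\mathcal U_x$.

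Fix a small $\beta$, and use $\mathcal R(b_0,(1+\beta)b_0)$. The column at $x$ is negligible unless
$$b_0-o(1)\le b(x)\le(1+\beta)b_0/a+o(1).\tag{15}$$
For such $x$, the relevant frequencies fill an interval of length at most $\beta b_0/b(x)+o(1)$, and they are at least $b_0/b(x)-o(1)$. By (14), the delays are at most $\alpha Nb(x)/b_0+o(N)$ in absolute value. Lemma A.2 gives $\dim\mathcal U_x\le2\alpha\beta N+o(N)$.

By (13), for small $\alpha$, a scene satisfying (F) exists unless the annulus (15) contains at least $(1-\beta)VNb_0$ elements of $\Lambda_0$. Apply this with
$$b_0=(1-2\beta)\Big(\frac a{1+2\beta}\Big)^m,\qquad0\le m\le m_0 .$$
These annuli are disjoint. For small $\beta$ and large $m_0$, the required counts sum to more than $(1-\varepsilon)VN/(1-a)$. ∎

## Appendix E. Construction for Theorem 5

We use [12, Theorem 3], restated in our normalization. Let $G$ be bounded, with spectrum in a symmetric convex body $\Theta'$. Suppose every point of $\mathbb R^2$ is within distance $s<\frac14$ of a set $Z$, in the norm $\max_{\tau\in\Theta'}\xi\cdot\tau$. Then $\|G\|_\infty\le\sup_Z|G|/\cos(2\pi s)$.

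Fix a small $\beta$ with $\Theta\subset(1-2\beta)[-\frac12,\frac12]^2$ and $q=a+\beta<1$. Consider the curves $\Gamma_m=q^mN\partial\Omega$, for $m\ge0$ with $q^mN\ge N^{1/4}$. Measure arcs on them by $d\lambda=\sigma(z)|\det(z,dz)|$. Polar integration gives $\lambda(\Gamma_m)=VNq^m$.

**Choosing the elements.** Project radially onto $\Gamma_m$ the lattice points with $q^mN-N^{1/8}\le\|x\|_\Omega\le q^mN$. Suppose an arc at $z$, of measure $s\le1$, contains no projected point. Then there is a lattice-free rectangle parallel to $z$, of length $cN^{1/8}$ and width $(1-o(1))s/\operatorname{length}(\Theta\cap z^\perp)$. This has two consequences.

First, let $n$ be a unit normal to $z$. A lattice step in a suitable coordinate changes $x\cdot n$ by $\|n\|_\infty$, so a long lattice-free rectangle has width at most $\|n\|_\infty$. We also have $\|n\|_\infty\operatorname{length}(\Theta\cap z^\perp)\le1-2\beta$. So every gap between projected points has measure at most $1-\beta$.

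Second, fix a positive width. The set of directions admitting a lattice-free rectangle of that width shrinks as the length grows. Its limit contains only rational directions, because irrational flows on the torus are minimal. Normalized, $\lambda$ has bounded density with respect to angle. So the gaps of measure greater than $\beta$ have total measure, and hence number, $o(\lambda(\Gamma_m))$.

Go around $\Gamma_m$, each time selecting the farthest projected point within measure $1-\beta$ of the last one. Apart from the final step, each step advances by at least $1-2\beta$ or stops at the start of a gap larger than $\beta$. Let $\Lambda_0$ contain one lattice point for each selected point on each curve, together with all elements with $\|x\|_\Omega\le N^{1/3}$. Then, for small $\beta$,
$$|\Lambda_0|\le\frac{(1+o(1))VN}{(1-2\beta)(1-q)}\le(1+\varepsilon)\frac{VN}{1-a}.$$

**Covering.** Fix $\rho<1$, and let $\mathcal A=\{N^{1/4}\le\|\zeta\|_\Omega\le(1+\rho)N/2\}$. Since $q>a$, each $\zeta\in\mathcal A$ equals $\omega z$ for some $z\in\Gamma_m$ and some $\omega$ in a fixed compact subinterval of $(a,1)$.

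Some $x\in\Lambda_0$ has its projection $x'$ within measure $(1-\beta)/2$ of $z$. In the norm $\max_{\tau\in\Theta}\xi\cdot\tau$, duality shows that the distance from $z$ to the line $\mathbb Rx$ is
$$\max_{\tau\in\Theta\cap x^\perp}z\cdot\tau=\tfrac12\sigma(x')\,|\det(x',z-x')|\le(1+o(1))\frac{1-\beta}4 .$$
The distance from $\zeta$ to this line is no larger, and it is attained at a point $(\omega+o(1))x$.

Split the frequency indices into residue classes modulo $n_0=\lfloor c/(N\Delta)\rfloor$, where $c$ is a small constant. Here $n_0\to\infty$, because $K/N\to\infty$. For each class $\mathcal J$, the samples $\omega_jx$ with $j\in\mathcal J$ and $x\in\Lambda_0$ come within $(1-\beta/2)/4$ of every point of $\mathcal A$.

**Stability.** Let $\chi$ be a Schwartz function with $\chi(0)=1$ and spectrum in $\frac\beta2\Theta$. For $\xi\in\mathcal W_\rho$, put $G=\chi(\cdot-\xi)\hat f$. Its spectrum lies in $\Theta'=(1+\beta/2)\Theta$. We claim that
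$$|\hat f(\xi)|^2\le C\sum_{j\in\mathcal J}\sum_{x\in\Lambda_0}|\chi(\omega_jx-\xi)|^2\,|\hat f(\omega_jx)|^2+\mathrm{neg}\,\|f\|^2 .$$

If $\|\xi\|_\Omega\ge2N^{1/4}$, apply the covering theorem to the samples together with the complement of $\mathcal A$. It applies because $(1+\beta/2)(1-\beta/2)<1$, and $|G|\le\mathrm{neg}\,\|f\|$ on that complement.

If $\|\xi\|_\Omega<2N^{1/4}$, use $|G(\xi)|\le\|G\|_2$ and apply (4) at any one frequency of the class. The terms with $\|x\|_\Omega>N^{1/3}$ contribute $\mathrm{neg}\,\|f\|^2$. This proves the claim.

Integrate the claim over $\mathcal W_\rho$ and average over the $n_0$ classes:
$$\|\hat f\|^2_{L^2(\mathcal W_\rho)}\le CN\Delta\sum_j\sum_{x\in\Lambda_0}|\hat f(\omega_jx)|^2+\mathrm{neg}\,\|f\|^2 .$$
Since $M/|\Lambda_0|\ge cN$, this gives (S). ∎
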